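# The Price of Cost Queries in Cost-Sensitive Classification

Claude

*Autonomous unpublished manuscript*

## Abstract

An active learner for cost-sensitive classification pays for the examples it inspects and for the individual costs it queries. With $K$ classes, existing guarantees allow $K$ queries per example. We determine the true price when costs come from an arbitrary known $K\times K$ cost matrix. At high accuracy, the minimax number of queries exceeds the minimax number of examples by a factor of $\Theta(\log^2K)$ if the queries on an example are issued together, and $\Theta(\log K\log\log K)$ if they are issued one at a time. The lower bounds hold for zero-one matrices, under realizability and Massart noise. The matching algorithm uses an unbiased multilevel estimate of the cost vector, and it also applies to agnostic learning.

## 1 Introduction

In cost-sensitive multiclass classification (CSMC), each example $x$ carries a vector $c\in[0,1]^K$ of prediction costs, and each entry may take separate effort to obtain. Krishnamurthy et al. (2019) measure this effort with two counters: the number $L_1$ of examples on which some cost is queried, and the total number $L_2$ of queries. They ask in passing how several queries on one example compare with single queries on several examples. We study the statistical side of this question: how much larger than $L_1$ must $L_2$ be?

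Their algorithm, COAL, may pay a factor of $K$. For a convex regression class of pseudo-dimension $d$, its guarantee for excess cost $\varepsilon$ takes $\tilde O(Kd/\varepsilon^2)$ examples, and in the worst case allows all $K$ queries on each. Its low-noise bounds have the form $L_2=O(KL_1)$.

Linear dependence on $K$ is unavoidable if the costs are independent coin flips (Mannor and Tsitsiklis, 2004). In the most familiar CSMC problems, however, an example has a hidden true class, and $c$ is the corresponding column of a fixed cost matrix. The ImageNet experiments used to evaluate COAL are of this kind. We show that this alone makes the price polylogarithmic, whatever the matrix, and we find its exact order.

For a $K\times K$ matrix, put $\omega=\log^2K$ if the queries on an example must be issued in one batch, as in COAL. Put $\omega=\log K\log\log K$ if they may be issued sequentially. We prove the following.

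1. **Upper bounds.** For any finite class $\mathcal H$ and any distribution, expected excess cost $\varepsilon$ is achievable with $n=O(\log|\mathcal H|/\varepsilon^2)$ examples and $O((\omega+K\varepsilon)n)$ expected queries. Under COAL's assumptions and with a known marginal distribution, the same holds with $n=O(d\log K/\varepsilon^2)$ (Corollary 1).
2. **Lower bounds.** In each protocol, some zero-one matrix forces every learner to make $\Omega(\omega d\log K/\varepsilon^2)$ queries, on instances that satisfy COAL's assumptions (Theorem 4).
3. **Uneven effort is necessary.** A learner limited to $q\le\sqrt K/6$ queries per example needs $\Omega(d\sqrt K/(q\varepsilon^2))$ queries on some matrix (Proposition 1).

Thus, for $\varepsilon\le\omega/K$ and a known marginal, the minimax complexities under COAL's assumptions are:

| Examples | Queries, sequential | Queries, batch |
|---|---|---|
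| $\Theta(d\log K/\varepsilon^2)$ | $\Theta(d\log^2K\log\log K/\varepsilon^2)$ | $\Theta(d\log^3K/\varepsilon^2)$ |

For $\omega/K<\varepsilon\le1/32$, the query bounds match within a factor of $\log K$. Our results concern labeling effort. We do not claim that the algorithms are oracle-efficient, as COAL is.

## 2 Related Work

Regression-based active learning has been extended to abstention (Zhu and Nowak, 2022), imitation learning (Sekhari et al., 2023) and misspecified classes (Ganju et al., 2025). In those works a query returns an entire label, so $L_1$ and $L_2$ coincide.

Saad et al. (2023) study the batch protocol without features. They adapt to the unknown covariance of the costs. Their main bounds sum over labels a variance of cost differences divided by a squared gap, and can be of order $K/\varepsilon^2$ for a $K\times K$ matrix. Goldreich and Ron (2022) also charge per coordinate of a sample, in distribution testing.

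Several of our ingredients are known. The estimator is a multilevel Monte Carlo estimator (Heinrich, 1998; Giles, 2008) with random truncation (McLeish, 2011; Rhee and Glynn, 2015). Its levels come from an entropy argument related to correlation rounding (Raghavendra and Tan, 2012). We remove its prior by duality and use it inside exponential weights, in the spirit of Auer et al. (2002) and Lattimore and Szepesvári (2020). Our improvement of $L_1$ for convex classes rests on classical optimal design. The lower bounds use average $\chi^2$-information, as in Acharya et al. (2020), and a random strong extractor (Nisan and Zuckerman, 1996).

**Advances over Erez et al. (2024, 2026).** These are the closest results. For the zero-one loss, Erez et al. (2024) show that $O((\mathrm{poly}(K)+\varepsilon^{-2})\log|\mathcal H|)$ queries suffice, one per example. Erez et al. (2026) obtain $\tilde O((s/\varepsilon^2+K/\varepsilon)\log|\mathcal H|)$ for $s$-sparse rewards. A general cost matrix has $s$ of order $K$, in which case this gives no saving. Our bound has the same form for every matrix, with $\omega$ in place of $s$. Proposition 1 shows that this is impossible with one query per example. To our knowledge, neither the polylogarithmic bound for general matrices nor its matching lower bounds were known.

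## 3 Problem Setting and Notation

Pairs $(x,c)\in\mathcal X\times[0,1]^K$ arrive i.i.d. from $\mathcal D$. The learner sees $x$, queries some entries of $c$, possibly none, and moves on. In the *batch* protocol it chooses these entries before seeing any of them. In the *sequential* protocol each choice may depend on earlier answers. Neither $L_1$ nor $L_2$ charges for examples without queries.

A classifier $h:\mathcal X\to[K]$ has risk $R(h)=\mathbb E\,c(h(x))$. Logarithms are natural, and $N\ge K\ge16$.

**Assumption 1 (Cost matrix).** Almost surely $c\in\mathcal C$, where $\mathcal C\subset[0,1]^K$ is a known set of at most $N$ vectors.

This assumption is in force throughout. A square matrix has $N=K$. Costs determined by at most $k$ true labels have $N\le(K+1)^k$. By Sauer's lemma, so do families of zero-one cost vectors with VC dimension $k$. Define
$$
\omega\triangleq\begin{cases}\log N\,\log\log K&\text{in the sequential protocol,}\\ \log N\,\log K&\text{in the batch protocol.}\end{cases}
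$$

Some results also use the assumptions of Krishnamurthy et al. Write $f^\star(x;y)\triangleq\mathbb E[c(y)\mid x]$.

**Assumption 2 (Convex realizability).** Each $f^\star(\cdot;y)$ belongs to a known compact convex class $\mathcal G$ of $[0,1]$-valued functions with pseudo-dimension at most $d$.

Under Assumption 2, excess cost is measured against the Bayes classifier. Let $P_\zeta$ be the probability that the two smallest values of $f^\star(x;\cdot)$ differ by at most $\zeta$. *Massart noise* with parameter $\tau$ means that they always differ by at least $\tau$.

## 4 Multilevel Hedge

Our algorithms run exponential weights on estimated cost vectors. The subroutine $\mathrm{Estimate}(\pi,s)$ queries the current example and returns an unbiased estimate of its whole cost vector. The estimate is bounded by $1/s$ and has constant second moment on a label drawn from $\pi$.

**Algorithm 1 (finite class $\mathcal H$, rate $\eta\le1$).** For $i=1,\dots,n$:

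1. Set $w_i(h)\propto\exp\big(-\eta\sum_{j<i}\hat c_j(h(x_j))\big)$.
2. Receive $x_i$, and let $\pi_i$ be the law of $h(x_i)$ for $h\sim w_i$.
3. Set $\hat c_i\leftarrow\mathrm{Estimate}(\pi_i,\eta)$.

Output $\hat h\sim w_i$ for a uniformly random $i\in[n]$.

For convex classes we assume that the marginal $\mathcal D_{\mathcal X}$ is known, and we use the following representation.

**Lemma 1.** Under Assumption 2, there are a function $g_0$, a feature map $\phi$, and a distribution $\rho$ with bounded density relative to $\mathcal D_{\mathcal X}$, all depending only on $\mathcal G$ and $\mathcal D_{\mathcal X}$, such that for some vectors $a_y$ and almost every $x$,
$$
f^\star(x;y)=g_0(x)+\langle a_y,\phi(x)\rangle,\qquad \mathbb E_\rho\,\phi\phi^\top=I,\qquad\|\phi(x)\|^2\le2d .
$$

Put $k(x,x')\triangleq\langle\phi(x),\phi(x')\rangle$. We run one copy of exponential weights over the labels for every test point $x$. All copies share the same queries.

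**Algorithm 2 (convex class $\mathcal G$, rate $\eta\le1/(2d)$).** Set $W_1\equiv1$. For $i=1,\dots,n$:

1. Set $w_i(y|x)\propto\exp\big(-\eta\sum_{j<i}k(x,x_j)\hat c_j(y)\big)$.
2. Draw $x_i\sim\rho$ from the stream by rejection sampling.
3. Set $\pi_i(y)\propto\mathbb E_{x\sim\mathcal D_{\mathcal X}}[W_i(x)k(x,x_i)^2w_i(y|x)]$, choosing $\pi_i$ arbitrarily if this vanishes for all $y$.
4. Set $\hat c_i\leftarrow\mathrm{Estimate}(\pi_i,2d\eta)$.
5. Set $V_i(x)=\eta^2k(x,x_i)^2\sum_yw_i(y|x)\hat c_i(y)^2$ and $W_{i+1}=W_ie^{V_i}$.

Draw $i\in[n]$ and $u\in(0,1)$ uniformly. Let $\hat h(x)$ be the $u$-quantile of $w_i(\cdot|x)$.

### 4.1 Estimation of the Cost Vector

Suppose first that $c$ has a known prior on $\mathcal C$. We repeatedly query the label with the largest posterior variance. A query of variance $v$ reveals at least about $v\log(1/v)$ nats, and only $\log N$ nats are available. Driving all variances down to $v$ may take many queries, but this is needed only on a fraction of the examples roughly proportional to $v$. Duality then removes the prior.

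**Theorem 1.** There is a universal constant $\kappa\ge1$ with the following property. In either protocol, for every distribution $\pi$ on $[K]$ and every $s\in(0,1]$, there is a randomized procedure $\mathrm{Estimate}(\pi,s)$ whose output $\hat c$ and number of queries $Q$ satisfy, for every $c\in\mathcal C$,
$$
\mathbb E\,\hat c=c,\qquad\|\hat c\|_\infty\le\frac1s,\qquad\mathbb E\sum_y\pi(y)\hat c(y)^2\le\kappa,\qquad\mathbb E\,Q\le\kappa(\omega+Ks).
$$

## 5 Generalization Analysis

Since the second moment is constant, both algorithms converge at the rate they would have with full cost vectors.

**Theorem 2.** Algorithm 1 satisfies
$$
\mathbb E\,R(\hat h)-\min_{h\in\mathcal H}R(h)\le\frac{\log|\mathcal H|}{\eta n}+\kappa\eta .
$$

**Theorem 3.** Under Assumption 2, let $r(x)\triangleq\mathbb E f^\star(x;\hat h(x))-\min_yf^\star(x;y)$, where the expectation is over the run of Algorithm 2. Then
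$$
\mathbb E_x\,r(x)\le\frac{\log K}{\eta n}+4\kappa d\eta .
$$
Moreover, for every $\delta\in(0,1)$, outside a set of probability at most $\delta$ we have $r(x)\le\frac{\log(K/\delta)}{\eta n}+4\kappa d\eta$.

## 6 Label Complexity Analysis

Tuning the rates gives the upper bounds.

**Corollary 1.** Let $\varepsilon,\delta\in(0,1/2)$. In each case below, some learner has $L_1\le n$ and $\mathbb E\,L_2=O((\omega+K\varepsilon)n)$. Cases (b) and (c) use Assumption 2 and a known marginal.

- (a) For a finite class $\mathcal H$, expected excess cost at most $\varepsilon$ with $n=O(\log|\mathcal H|/\varepsilon^2)$.
- (b) Expected excess cost at most $\varepsilon$ with $n=O(d\log K/\varepsilon^2)$.
- (c) Expected excess cost at most $2\varepsilon P_\varepsilon+2\delta$ with $n=O(d\log(K/\delta)\log(1/\delta)/\varepsilon^2)$.

Under Massart noise, case (c) with $\varepsilon=\tau/3$ gives exponential label savings with $O(\omega+K\tau)$ queries per example. No disagreement coefficient appears.

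**Remark.** In case (a), the leading term does not require knowing $\mathcal C$, only $N$. Query all costs on $\lceil4NK/\varepsilon\rceil$ examples and use the observed vectors in place of $\mathcal C$. The unseen vectors have expected mass at most $\varepsilon/(4K)$. Take $s=\max\{\eta,1/K\}$, and let Estimate return $0$ if its answers match no observed vector. An unseen vector adds at most $2(K+1)$ through bias and $K$ through the second moment to the per-round bound of Theorem 2. The excess cost is therefore at most $2\varepsilon$, for $O(NK^2/\varepsilon)$ preliminary queries.

Our main result is that the factor $\omega$ cannot be improved in either protocol. Call a set $\mathcal C\subset\{0,1\}^K$ with $|\mathcal C|\le K$ a *zero-one matrix*. Consider instances in which:

- $x$ is uniform on $[d]$ and $\mathcal G=[0,1]^{[d]}$, so Assumption 2 holds;
- the costs lie in $\mathcal C$;
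- Massart noise holds with $\tau=4\varepsilon$.

We say that $\mathcal C$ *forces* a lower bound if every learner with expected excess cost at most $\varepsilon$ on all these instances obeys the bound on one of them. The learner may be randomized and improper.

**Theorem 4.** For all sufficiently large $K$ and each protocol, there is a zero-one matrix that, for every $d\ge1$ and $\varepsilon\le K^{-1/2}$, forces
$$
\mathbb E\,L_2=\Omega\Big(\frac{d\log^2K\,\log\log K}{\varepsilon^2}\Big)\quad\text{(sequential)},\qquad
\mathbb E\,L_2=\Omega\Big(\frac{d\log^3K}{\varepsilon^2}\Big)\quad\text{(batch)}.
$$

### 6.1 Three Further Examples

Simpler matrices account for the remaining features of Corollary 1.

**Proposition 1.** Let $K$ be sufficiently large and $\varepsilon\le1/32$. Even in the sequential protocol, each of the following is forced by some zero-one matrix.

- (a) $\mathbb E\,L_1=\Omega(d\log K/\varepsilon^2)$.
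- (b) $\mathbb E\,L_2=\Omega(dK/\varepsilon)$.
- (c) $\mathbb E\,L_2=\Omega(d\sqrt K/(q\varepsilon^2))$, for learners that never query more than $q\le\sqrt K/6$ costs on an example.

Part (a) shows that Algorithm 2 inspects the optimal number of examples. When $\varepsilon>K^{-1/2}$, the bound in part (b) dominates the expressions in Theorem 4. Hence, with $N=K$, the minimax value of $\mathbb E\,L_2$ in the setting of Corollary 1(b) lies between constant multiples of
$$
\frac{\omega d\log K}{\varepsilon^2}+\frac{dK}{\varepsilon}\qquad\text{and}\qquad\frac{\omega d\log K}{\varepsilon^2}+\frac{dK\log K}{\varepsilon}.
$$
This gives the table in the introduction. Part (c) shows that at high accuracy an optimal learner must sometimes query $K^{1/2-o(1)}$ costs on one example, although $O(\omega)$ suffice on average.

## 7 Proofs

We collect the supporting results first, then prove the upper bounds and the lower bounds. Lemmas 1–6 are proved in Appendix A.

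### 7.1 Supporting Results

**Lemma 2 (Exponential weights).** Let $\ell_i\in\mathbb R^m$ satisfy $\eta\|\ell_i\|_\infty\le1$, and let $w_i\propto\exp(-\eta\sum_{j<i}\ell_j)$. For every $a\in[m]$,
$$
\sum_i\big(\langle w_i,\ell_i\rangle-\ell_i(a)\big)\le\frac{\log m}{\eta}+\eta\sum_i\langle w_i,\ell_i^2\rangle .
$$

**Lemma 3 (Variance and entropy).** Let $X\in[0,1]$ take finitely many values. Then $H(X)\ge\mathrm{Var}\,X$. If $\mathrm{Var}\,X\ge v>0$, then also $H(X)\ge v\log(1/v)$.

In an *identification problem* there are no features. A label $y$ is drawn uniformly from a set $Y$, cost vectors are drawn i.i.d. from a distribution $\mathsf P_y$, and the algorithm must output $y$. We ignore examples without queries and include the algorithm's random bits in its history.

**Lemma 4 (Direct sum).** Suppose that each $\mathsf P_y$ is supported on $\mathcal C$, and that under $\mathsf P_y$ label $y$ beats every other label by at least $4\varepsilon$ in expected cost. If identification with probability $3/4$ needs $\Lambda$ expected queries, then $\mathcal C$ forces $\mathbb E\,L_2\ge d\Lambda$. The same holds for inspected examples and $L_1$, and under a cap on the queries per example.

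**Lemma 5 (Truncated Fano inequality).** Suppose an algorithm inspects boundedly many examples and identifies $y$ with probability at least $1/2$. Fix a reference distribution $\mathsf P_0$. Let $I_i(y)$ be the KL divergence of the observation on example $i$ under $\mathsf P_y$ from that under $\mathsf P_0$, given the preceding history. If on every history at most $\beta|Y|-1$ labels have $\sum_iI_i(y)>I$, then
$$
I\ge\tfrac12\log(1/\beta)-\log2 .
$$

**Lemma 6 (Hyperplanes).**

- (a) Let $\mu$ be a distribution on $\mathbb F_r^k$ and $t$ a uniformly random affine hyperplane. Then $r\mu(t)-1$ has mean zero and second moment at most $r\max_z\mu(z)$.
- (b) Let a deterministic procedure adaptively test whether an unknown $z\in\mathbb F_r^k$ lies in various affine hyperplanes. Call a positive answer *new* if the earlier positive answers do not imply it. A run has at most $k$ new answers and is determined by their times. In particular, for $n\ge k$, at most $(en/k)^k$ complete runs have length at most $n$.

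### 7.2 Proof of Theorem 1

Fix a prior on $\mathcal C$ with full support. Let $J=\lceil\log_2K\rceil$ and $v_j=2^{-j-2}$.

**The levels.** We order all $K$ labels as follows, writing $\mathcal F_t$ for the information in the first $t$ answers.

- *Sequential.* Next query an unqueried label maximizing $\mathrm{Var}(c(y)\mid\mathcal F_t)$. Let $T_j$ be the first $t$ at which all these variances are at most $v_j$.
- *Batch.* Do the same with $\mathbb E\,\mathrm{Var}(c(y)\mid\mathcal F_t)$. The order and the times $T_j$ are then deterministic.

In both cases $0=T_0\le\dots\le T_J\le T_{J+1}\triangleq K$. Put
$$
n_j=\mathbb E[T_j-T_{j-1}],\qquad A=\sum_{j=1}^{J+1}\sqrt{n_j2^{-j}} .
$$
By the chain rule, the conditional entropies of the $K$ answers sum to at most $\log N$. For $j\le J$, a query chosen at a time $t\in[T_{j-1},T_j)$ has conditional variance above $v_j$; in the batch case this holds in expectation. Lemma 3 therefore gives
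$$
\sum_{j\le J}j\,n_j2^{-j}\le6\log N\quad\text{(sequential)},\qquad\sum_{j\le J}n_j2^{-j}\le4\log N\quad\text{(batch)}.
$$
The last term of $A$ is at most $1$. By Cauchy–Schwarz, the sum of the other terms is at most $(6\log N\sum_{j\le J}1/j)^{1/2}$ in the sequential case and $(4J\log N)^{1/2}$ in the batch case. Hence $A^2\le a\omega$ for a universal constant $a\ge1$.

**The estimator.** Let $u_j=A/\sqrt{2^jn_j}$, with $u_j=\infty$ if $n_j=0$. Define the nonincreasing sequence
$$
s_0=1,\qquad s_j=\max\{s,\min\{1,u_1,\dots,u_j\}\}\quad(1\le j\le J+1).
$$
Let $m_j=\mathbb E[c\mid\mathcal F_{T_j}]$, so that $m_{J+1}=c$. Draw $U$ uniformly from $[0,1]$, and let $\ell$ be the largest $j$ with $U\le s_j$. Make the first $T_\ell$ queries and return
$$
\hat c=m_0+\sum_{j=1}^{\ell}\frac{m_j-m_{j-1}}{s_j}
=\frac{m_\ell}{s_\ell}-\sum_{j=0}^{\ell-1}m_j\Big(\frac1{s_{j+1}}-\frac1{s_j}\Big).
$$
In the batch case the queried set depends only on $U$, as the protocol requires.

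Since $\Pr(\ell\ge j)=s_j$, the first expression shows that $\mathbb E_U\hat c=c$ for every $c\in\mathcal C$. The second is a difference of two vectors in $[0,1/s]^K$, so $\|\hat c\|_\infty\le1/s$.

Under the prior, the increments $m_j(y)-m_{j-1}(y)$ are martingale differences independent of $U$. Their second moments are at most $v_{j-1}\le2^{-j}$. Also $1/s_j\le1+\sum_{i\le j}1/u_i$ and $\sum_i2^{-i}/u_i=1$. So for every $y$,
$$
\mathbb E\,\hat c(y)^2\le1+\sum_{j\ge1}\frac{2^{-j}}{s_j}\le2+2\sum_i\frac{2^{-i}}{u_i}=4 .
$$
Finally, $s_j\le s+u_j$ gives $\mathbb E\,Q=\sum_js_jn_j\le Ks+A^2$.

**Removing the prior.** Finite mixtures of these procedures, over different priors, remain unbiased and bounded and obey the protocol. Give each mixture the payoff vector
$$
p(c)=\mathbb E\sum_y\pi(y)\hat c(y)^2+\frac{\mathbb E\,Q}{a\omega+Ks},\qquad c\in\mathcal C .
$$
These vectors are nonnegative and form a convex set. For each prior with full support, one of them has average at most $5$.

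Suppose none has all coordinates at most $11$. A separating hyperplane then gives a prior under which every payoff vector has average at least $11$. Mixing this prior equally with the uniform one gives a prior with full support under which every average is at least $5.5$, a contradiction.

To avoid measurability questions in $\pi$, apply this argument to the distribution proportional to $\lceil K\pi(y)\rceil$. It takes finitely many values and dominates $\pi/2$. The theorem follows with $\kappa=22a$. ∎

### 7.3 Proofs of the Upper Bounds

**Proof of Theorem 2.** Apply Lemma 2 with $\ell_i(h)=\hat c_i(h(x_i))$. Given the past, $\mathbb E\,\ell_i(h)=R(h)$ and $\mathbb E\langle w_i,\ell_i^2\rangle=\mathbb E\sum_y\pi_i(y)\hat c_i(y)^2\le\kappa$. Take expectations and divide by $n$. ∎

**Proof of Theorem 3.** Fix $x$ and put $\ell_i(y)=k(x,x_i)\hat c_i(y)$. Since $|k|\le2d$, we have $\eta|\ell_i(y)|\le1$ and $V_i(x)\in[0,1]$. By Lemma 1, the mean of $\ell_i(y)$ given the past is
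$$
\langle a_y,\phi(x)\rangle+\mathbb E_{x'\sim\rho}[k(x,x')g_0(x')].
$$
This differs from $f^\star(x;y)$ by an amount independent of $y$. Lemma 2 gives
$$
r(x)\le\frac{\log K+v(x)}{\eta n},\qquad v(x)\triangleq\mathbb E\sum_iV_i(x).
$$

Now condition on the past before round $i$. The choice of $\pi_i$, Theorem 1, and $\mathbb E_{x_i}k(x,x_i)^2=\|\phi(x)\|^2\le2d$ give
$$
\mathbb E\,\mathbb E_x[W_i(x)V_i(x)]\le\kappa\eta^2\,\mathbb E_{x_i}\mathbb E_x[W_i(x)k(x,x_i)^2]\le2\kappa d\eta^2\,\mathbb E_xW_i(x).
$$
We have $e^u\le1+2u$ on $[0,1]$. Jensen's inequality and induction on $i$ then give
$$
\mathbb E_xe^{v(x)}\le\mathbb E\,\mathbb E_xW_{n+1}(x)\le e^{4\kappa d\eta^2n}.
$$
The first claim follows by Jensen's inequality and the second by Markov's. ∎

**Proof of Corollary 1.** For (a), take $\eta=\varepsilon/(2\kappa)$. For (b), take $\eta=\varepsilon/(8\kappa d)$. In both cases $s\le\varepsilon$, so Theorem 1 gives the query bound.

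For (c), take $\eta=\varepsilon/(32\kappa d)$ and $\lceil8\log(K/\delta)/(\eta\varepsilon)\rceil$ rounds. Then $r(x)\le\varepsilon/4$ outside a fixed set of mass at most $\delta$. Make $\lceil8\log(1/\delta)\rceil$ independent runs. Predict the strict-majority label if there is one, and otherwise follow the first run.

Fix $x$ outside the exceptional set. Each run predicts a label with excess cost above $\varepsilon$ with probability at most $1/4$. By Hoeffding's inequality, fewer than half of the runs do so, except with probability $\delta$. On this event, if the two best labels differ by more than $\varepsilon$, the majority label is optimal. At the remaining points, of mass at most $P_\varepsilon$, a majority label has excess at most $\varepsilon$, and the fallback contributes at most $\varepsilon/4$ in expectation. ∎

### 7.4 Proof of Theorem 4

We first build small matrices on which a query reveals little about a typical label. Hashing the labels then contributes a further factor of $\log K$, by preventing the learner from concentrating on a promising group of them.

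A *base problem* consists of finite sets $\mathcal T$ and $\mathcal Z$, a cost matrix $B:\mathcal T\times\mathcal Z\to\{0,1\}$, and functions $\psi_t:\mathcal Z\to[-M,M]$ with $M\ge1$. Expectations over $t\in\mathcal T$ and $z\in\mathcal Z$ are uniform. We require that $\mathbb E_zB(t,z)$ not depend on $t$, and that for all $t$ and $z$,
$$
\mathbb E_z\psi_t(z)=0,\qquad\mathbb E_t\psi_t(z)=0,\qquad\mathbb E_z[\psi_t(z)B(t,z)]\le-\tfrac12 .\tag{1}
$$

A *rule* is a deterministic way of making $Q(z)\ge1$ queries to $B(\cdot,z)$ that obeys the protocol. Its information about $t$ is
$$
\chi(t)\triangleq\mathbb E_z\big[\mathbb E[\psi_t\mid\text{answers}]^2\big]\in[0,M^2].
$$
The base problem has *hardness* $\lambda$ if every rule satisfies
$$
\mathbb E_t\,\chi(t)\le\mathbb E_zQ/\lambda .\tag{2}
$$

**Lemma 7 (Hashing).** Let $K$ be sufficiently large, and let a base problem have $|\mathcal T|,|\mathcal Z|,M,\lambda\le K^{1/20}$. Then some zero-one matrix forces $\mathbb E\,L_2=\Omega(\lambda d\log K/\varepsilon^2)$ for all $d$ and all $\varepsilon\le1/(32M)$.

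*Proof.* Let $S=\lceil\sqrt K\rceil$, let $\gamma=1/(\lambda M^2)\ge K^{-3/20}$, and put $\Gamma(t,t')=\mathbb E_z[\psi_t(z)B(t',z)]$. We claim there is a table $t(y,\sigma)\in\mathcal T$, indexed by $y\in[K]$ and $\sigma\in[S]$, with two properties.

- (i) For all $y\ne y'$, we have $\mathbb E_\sigma\Gamma(t(y,\sigma),t(y',\sigma))\ge-1/4$.
- (ii) For every $F:[S]\times\mathcal T\to[0,1]$, fewer than $S$ labels $y$ satisfy $\mathbb E_\sigma F(\sigma,t(y,\sigma))>\mathbb E_{\sigma,t}F+\gamma$.

Choose the entries independently and uniformly. By (1), $\Gamma$ has mean zero at independent arguments. Hoeffding's inequality bounds the failure probability of (i) by $K^2e^{-S/(32M^2)}$. If (ii) fails, its inequality holds on average over some set of $S$ labels. By linearity, that averaged inequality also holds for some $\{0,1\}$-valued $F$. This has probability at most $K^S2^{S|\mathcal T|}e^{-2\gamma^2S^2}$. Both bounds tend to zero, since $S/M^2\ge K^{2/5}$ and $\gamma^2S\ge K^{1/5}$. The claim follows.

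*The instance.* The pair $(\sigma,z)$ gives the cost vector $c(y)=B(t(y,\sigma),z)$. There are at most $S|\mathcal Z|\le K$ such vectors. Let $\mathsf P_0$ be uniform on the pairs, put $\alpha=16\varepsilon$, and let $\mathsf P_y$ have density
$$
1+\alpha\,\psi_{t(y,\sigma)}(z)\ge\tfrac12 .
$$
Under $\mathsf P_y$, the expected cost of $y'$ is a common constant plus $\alpha\,\mathbb E_\sigma\Gamma(t(y,\sigma),t(y',\sigma))$. By (1) and (i), label $y$ beats every other label by at least $\alpha/4=4\varepsilon$.

*One example.* Suppose an algorithm identifies $y$ with probability $3/4$ using $\Lambda$ expected queries. After each example, append its $\sigma$ to the history. Given the history before example $i$, the algorithm induces one rule for each $\sigma$. Let $Q_i(\sigma,z)$ and $\chi_i(\sigma,t)$ be its query count and information, and put $q_i=\mathbb E_{\sigma,z}Q_i\ge1$.

The likelihood ratio of the observation is $1+\alpha\,\mathbb E[\psi_{t(y,\sigma)}\mid\sigma,\text{answers}]$. Since KL divergence is at most $\chi^2$-divergence,
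$$
I_i(y)\le\alpha^2\,\mathbb E_\sigma\chi_i(\sigma,t(y,\sigma)).\tag{3}
$$

*All examples.* The densities are at least $1/2$, so $\mathbb E\sum_iq_i\le2\Lambda$. Halt the algorithm before any example that would bring $\sum_iq_i$ above $8\Lambda$. By Markov's inequality it still succeeds with probability at least $1/2$, and it now inspects at most $8\Lambda$ examples.

On every history, the function $F=\sum_i\chi_i/(8\Lambda M^2)$ takes values in $[0,1]$. Its mean is at most $\gamma$, by (2). Property (ii) and (3) show that fewer than $S$ labels have $\sum_iI_i(y)>16\alpha^2\Lambda/\lambda$. Lemma 5 with $\beta=S/K$ yields
$$
16\alpha^2\Lambda/\lambda\ge\tfrac12\log(K/S)-\log2=\Omega(\log K).
$$
Lemma 4 completes the proof. ∎

The condition on $\varepsilon$ holds when $\varepsilon\le K^{-1/2}$ and $K$ is large. It remains to construct base problems of hardness $\Omega(\omega)$, where $N=K$.

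**The sequential protocol.** We hide one point in each of $J$ affine spaces, whose parameters are chosen to make the Cauchy–Schwarz step of Section 7.2 tight. For $j\in[J]$ let
$$
r_j=8^j,\qquad k_j=\lceil J^4/j^2\rceil,\qquad n_j=k_jr_j/8,\qquad A=\sum_j\sqrt{k_j}\ge J^2\log J .
$$
An outcome $z$ consists of points $z_j\in\mathbb F_{r_j}^{k_j}$. A label $t$ consists of affine hyperplanes $t_j\subset\mathbb F_{r_j}^{k_j}$. Define
$$
B(t,z)=\mathbf 1\{z_j\notin t_j\text{ for all }j\},\qquad
\psi_t(z)=\frac1A\sum_j\sqrt{k_j}\,\big(r_j\mathbf 1\{z_j\in t_j\}-1\big).
$$
Every label has mean cost $\prod_j(1-8^{-j})\ge6/7$, and $\psi_t(z)=-1$ whenever $B(t,z)=1$. So (1) holds, with $M=8^J$.

Fix a rule. Let $\mu_j$ be the law of $z_j$ given its answers, and let $p_j=\mathbb E\max_u\mu_j(u)$. This is the probability that the best guess of $z_j$ from the answers is correct. The hyperplanes $t_j$ of a uniform label are independent, so Lemma 6(a) gives
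$$
\mathbb E_t\,\chi(t)\le\frac1{A^2}\sum_jk_jr_jp_j=\frac8{A^2}\sum_jn_jp_j .\tag{4}
$$

To bound $p_j$, fix all the points except $z_j$. Each query can then be answered with one hyperplane test on $z_j$. By Lemma 6(b), at most $(er_j/8)^{k_j}$ values of $z_j$ are guessed correctly after at most $n_j$ queries. Therefore
$$
p_j\le\Pr(Q>n_j)+(e/8)^{k_j}\le\Pr(Q>n_j)+e^{-J^2}.
$$
Since $4k_{j+1}\ge k_j$, we have $n_{j+1}\ge2n_j$, and so $\sum_jn_j\mathbf 1\{Q>n_j\}\le2Q$. For large $J$ we also have $\sum_jn_je^{-J^2}\le J^58^Je^{-J^2}\le1\le Q$. Substituting into (4),
$$
\mathbb E_t\,\chi(t)\le24\,\mathbb E\,Q/A^2 .
$$
Thus (2) holds with $\lambda=J^4\log^2J/24$.

Finally, $\log|\mathcal Z|=\sum_jjk_j\log8=\Theta(J^4\log J)$, and $|\mathcal T|,M,\lambda\le|\mathcal Z|^2$. Take the largest $J$ with $|\mathcal Z|^2\le K^{1/20}$. Then $J^4\log J=\Theta(\log K)$ and $\log J=\Theta(\log\log K)$. Hence $\lambda=\Theta(\log K\log\log K)$.

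**The batch protocol.** Here we use half-circles, on which a batch learner cannot run binary search. Let $m$ be the largest even integer at most $K^{1/20}$, and let $\mathcal T=\mathcal Z=\mathbb Z_m$. Write $|u|$ for cyclic distance to $0$. Define
$$
\Phi(u)=\frac{\log(1+|u|)}{\log(1+m/2)},\qquad
\psi_t(z)=m\big(\Phi(z-t)-\Phi(z-t-1)\big).
$$
Let $B(t,z)=0$ if $z-t\in\{1,\dots,m/2\}$, and $B(t,z)=1$ otherwise. For an arc $E=\{u+1,\dots,u+b\}$, telescoping gives
$$
\mathbb E_z[\psi_t(z)\mathbf 1\{z\in E\}]=\Phi(u+b-t)-\Phi(u-t).
$$
In particular $\mathbb E_z[\psi_t(z)B(t,z)]=-1$, and (1) holds with $M=m$.

A batch of $Q$ labels cuts the circle into at most $2Q$ arcs, on each of which the answers are constant. Revealing the arc that contains $z$ can only increase $\chi$. An arc of length $b$ then contributes
$$
\frac1b\sum_{u\in\mathbb Z_m}\big(\Phi(u+b)-\Phi(u)\big)^2
$$
to $\mathbb E_t\chi(t)$. The numbers $|u|$ and $|u+b|$ differ by at most $b$, so
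$$
\Big|\log\frac{1+|u+b|}{1+|u|}\Big|\le\log\Big(1+\frac b{1+\min\{|u|,|u+b|\}}\Big).
$$
Each value of the minimum arises for at most four values of $u$. The squares therefore sum to at most
$$
4\sum_{i\ge1}\log^2(1+b/i)\le4b\int_0^\infty\log^2(1+1/v)\,dv=\frac{4\pi^2}{3}\,b\le14b .
$$
Each arc contributes at most $14/\log^2(1+m/2)$. Hence (2) holds with $\lambda=\log^2(1+m/2)/28=\Theta(\log^2K)$.

Applying Lemma 7 to the two base problems proves the theorem. ∎

### 7.5 Proof of Proposition 1

By Lemma 4, it suffices to treat identification problems. Let $\Lambda$ be the expected effort of an algorithm that succeeds with probability $3/4$.

**(a)** Use the instance of Lemma 7 with $\mathcal T=\mathcal Z=\{0,1\}$, $B(t,z)=\mathbf 1\{t\ne z\}$, $\psi_t=1-2B(t,\cdot)$ and $M=\lambda=1$. By (3), $I_i(y)\le\alpha^2$. Halt after $4\Lambda$ examples. Lemma 5 with $\beta=1/K$ gives $4\Lambda\alpha^2=\Omega(\log K)$.

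**(b)** For $y<K$, let $\mathsf P_y$ give the vector $\mathbf 1-e_y$ with probability $4\varepsilon$, and $\mathbf 1$ otherwise. Halt after $4\Lambda$ queries, and couple the run with one in which all answers are $1$. The two runs differ with probability at most $16\varepsilon\Lambda/(K-1)$. The second run is correct with probability at most $1/(K-1)$. These probabilities must sum to at least $1/2$, so $\Lambda=\Omega(K/\varepsilon)$.

**(c)** Let $r$ be the largest power of two with $r^2+r\le K$. Then $r\ge\sqrt K/3\ge2q$. Outcomes are the points $z\in\mathbb F_r^2$, and labels are the affine lines $t$, with cost $\mathbf 1\{z\notin t\}$. Any remaining labels always cost $1$. Put $\psi_t(z)=r\mathbf 1\{z\in t\}-1$ and $\alpha=8\varepsilon$. Let $\mathsf P_t$ have density $1+\alpha\psi_t\ge1/2$ relative to the uniform distribution. Under $\mathsf P_t$, line $t$ beats every other label by at least $\alpha(1-1/r)\ge4\varepsilon$.

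Consider a rule with at most $q$ queries, and let $m\ge1$ be its number of queries when all answers are $1$. That run has probability at least $1-q/r\ge1/2$, so $\mathbb E\,Q\ge m/2$. In every other run, the first new answer comes by time $m$. By Lemma 6(b), there are at most $1+mq\le2mq$ runs. The best guess of $z$ is therefore correct with probability at most $2mq/r^2$, and Lemma 6(a) gives
$$
\mathbb E_t\chi(t)\le2mq/r\le(4q/r)\,\mathbb E\,Q .
$$

Halt as in Lemma 7. On every history, $\sum_iI_i(t)$ averages at most $32\alpha^2\Lambda q/r$ over the lines. At most a $1/100$ fraction of the lines exceed $100$ times this bound. Lemma 5 with $\beta=1/50$ gives $\Lambda=\Omega(r/(q\alpha^2))$. ∎

## 8 Discussion

For problems defined by a square cost matrix, the worst-case price of querying costs separately is $\Theta(\log^2K)$ at high accuracy in COAL's protocol. Adaptivity within an example lowers it to $\Theta(\log K\log\log K)$, and no further. The saving comes from using the answers on an example to predict its unqueried costs, which regressing on each label separately does not do.

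We leave open the factor of $\log K$ in the additive $dK/\varepsilon$ term, and whether $\omega$ is tight when $N$ is superpolynomial in $K$. It would also be useful to attain these bounds with only a regression oracle and an unknown marginal.

## Appendix A. Proofs of Lemmata

**Proof of Lemma 1.** Suppose $\mathcal G$ contains $m+1$ affinely independent functions. Their restrictions to some $m$ points are also affinely independent. By convexity, the restriction of $\mathcal G$ to these points has an interior point in $\mathbb R^m$, which witnesses pseudo-shattering. Hence $m\le d$.

It follows that every $g\in\mathcal G$ has the form $g_0+\langle a,\phi\rangle$, with $\phi$ bounded and of dimension at most $d$. Discard coordinates until $\mathbb E\,\phi\phi^\top$ is invertible; the representation then holds almost everywhere. If no coordinate remains, the claim is trivial.

The Kiefer–Wolfowitz theorem (1960) states that a compact set spanning $\mathbb R^m$ carries a finitely supported distribution whose second-moment matrix $\Sigma$ satisfies $u^\top\Sigma^{-1}u\le m$ on the whole set. Apply it to the support of the law of $\phi(x)$. Replace each atom by $\mathcal D_{\mathcal X}$ conditioned on $\phi(x)$ lying in a small ball around that atom. The resulting $\rho$ has bounded density. By continuity, for small enough balls it satisfies the same inequality with $2d$ in place of $m$. A change of basis makes its second-moment matrix the identity. ∎

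**Proof of Lemma 2.** For $|u|\le1$ we have $e^{-u}\le1-u+u^2$. So in round $i$ the logarithm of the total unnormalized weight increases by at most $-\eta\langle w_i,\ell_i\rangle+\eta^2\langle w_i,\ell_i^2\rangle$. It starts at $\log m$ and ends at no less than $-\eta\sum_i\ell_i(a)$. ∎

**Proof of Lemma 3.** Let $x_0$ be the most likely value of $X$, and put $b=\Pr(X\ne x_0)$. Then
$$
\mathrm{Var}\,X\le\mathbb E(X-x_0)^2\le b\le-\log(1-b)\le H(X).
$$
Now let $\mathrm{Var}\,X\ge v$, so that $b\ge v$. If $b\le1/2$, then $H(X)$ is at least the binary entropy of $b$, which is at least that of $v$, and hence at least $v\log(1/v)$. Otherwise $H(X)\ge\log2\ge v\log(1/v)$. ∎

**Proof of Lemma 4.** Draw $y_1,\dots,y_d$ independently and uniformly from $Y$, and give point $x$ the cost distribution $\mathsf P_{y_x}$. A learner with expected excess cost at most $\varepsilon$ has $\hat h(x)=y_x$ with probability at least $3/4$ at a uniform $x$.

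To solve one identification problem, place it at a uniform $x$, simulate the other points, and output $\hat h(x)$. The expected effort is $1/d$ times that of the learner, averaged over $y_1,\dots,y_d$. The simulation preserves the protocol and any cap. ∎

**Proof of Lemma 5.** Let $E_y$ be the event that the output is $y$ or that $\sum_iI_i(y)>I$. Stop the history just before the first example that would bring this sum above $I$. This is a stopping rule, because $I_i(y)$ is determined before example $i$. The stopped history determines $E_y$, and by the chain rule its KL divergence is at most $I$.

Let $p$ and $p_0$ be the averages over $y$ of $\mathsf P_y(E_y)$ and $\mathsf P_0(E_y)$. Then $p\ge1/2$. At most $\beta|Y|$ of the events occur on any history, so $p_0\le\beta$. Data processing and joint convexity give
$$
I\ge\mathrm{kl}(p\,\|\,p_0)\ge p\log(1/p_0)-\log2 .\qquad∎
$$

**Proof of Lemma 6.** (a) A uniform affine hyperplane contains a given point with probability $1/r$, and two given distinct points with probability at most $1/r^2$. Hence $\mathbb E\,\mu(t)=1/r$ and $\mathbb E\,\mu(t)^2\le r^{-2}+r^{-1}\sum_z\mu(z)^2$. Finally, $\sum_z\mu(z)^2\le\max_z\mu(z)$.

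(b) Track the intersection of the hyperplanes that have received positive answers, starting from the whole space. Each new answer lowers its dimension, so there are at most $k$ of them. Any other answer is positive exactly when the tested hyperplane contains the current intersection. The times of the new answers therefore determine the run, by induction. For runs of length at most $n$, there are at most $\sum_{i\le k}\binom ni\le(en/k)^k$ choices of these times. ∎

## References

- J. Acharya, C. Canonne, and H. Tyagi. Inference under information constraints I: Lower bounds from chi-square contraction. *IEEE Trans. Inf. Theory*, 2020.
- P. Auer, N. Cesa-Bianchi, Y. Freund, and R. Schapire. The nonstochastic multiarmed bandit problem. *SIAM J. Comput.*, 2002.
- L. Erez, A. Cohen, T. Koren, Y. Mansour, and S. Moran. Fast rates for bandit PAC multiclass classification. arXiv:2406.12406, 2024.
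- L. Erez, F. Chen, A. Cohen, T. Koren, Y. Mansour, S. Moran, and A. Rakhlin. The sample complexity of multiclass and sparse contextual bandits. arXiv:2605.29645, 2026.
- A. Ganju, S. Aiyer, V. Sriraman, and K. Sridharan. Active learning via regression beyond realizability. arXiv:2506.00316, 2025.
- M. Giles. Multilevel Monte Carlo path simulation. *Operations Research*, 2008.
- O. Goldreich and D. Ron. Testing distributions of huge objects. *ITCS*, 2022.
- S. Heinrich. Monte Carlo complexity of global solution of integral equations. *J. Complexity*, 1998.
- J. Kiefer and J. Wolfowitz. The equivalence of two extremum problems. *Canad. J. Math.*, 1960.
- A. Krishnamurthy, A. Agarwal, T.-K. Huang, H. Daumé III, and J. Langford. Active learning for cost-sensitive classification. *JMLR*, 2019. arXiv:1703.01014.
- T. Lattimore and C. Szepesvári. Exploration by optimisation in partial monitoring. *COLT*, 2020.
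- S. Mannor and J. Tsitsiklis. The sample complexity of exploration in the multi-armed bandit problem. *JMLR*, 2004.
- D. McLeish. A general method for debiasing a Monte Carlo estimator. *Monte Carlo Methods Appl.*, 2011.
- N. Nisan and D. Zuckerman. Randomness is linear in space. *JCSS*, 1996.
- P. Raghavendra and N. Tan. Approximating CSPs with global cardinality constraints using SDP hierarchies. *SODA*, 2012.
- C.-H. Rhee and P. Glynn. Unbiased estimation with square root convergence for SDE models. *Operations Research*, 2015.
- E. M. Saad, G. Blanchard, and N. Verzelen. Covariance adaptive best arm identification. arXiv:2306.02630, 2023.
- A. Sekhari, K. Sridharan, W. Sun, and R. Wu. Selective sampling and imitation learning via online regression. *NeurIPS*, 2023.
- Y. Zhu and R. Nowak. Efficient active learning with abstention. arXiv:2204.00043, 2022.
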